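\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\QP}{Q^{PAA}}
\newcommand{\QS}{Q^{SAA}}
\newcommand{\gl}{\underline{g}}
\newcommand{\gu}{\overline{g}}

\title{How Much Leverage? Sharp Thresholds for\\ Policy Averaging in the Newsvendor Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Policy Averaging Approach (PAA) of Cui, Hall, Shi and Su combines $m$ ordering policies, using weights that are chosen by leave-one-out cross-validation and may be negative. Their convergence theorem assumes that the candidates converge at rate $t^{-1/2}$ in the sample size $t$, that their limits differ, and that the bound $B$ on the weights is $o(\sqrt t)$. We sharpen it for the unmodified procedure. Observations are independent, and our rates assume a bounded demand density that is bounded away from zero near the optimal order. For i.i.d.\ demand and $m\ge3$ root-$t$ convergent candidates, whose limits can be combined to cover a unit neighborhood of the optimum, the worst-case capped mean squared error has exact order $\min\{1,m\rho^2/t\}$. Here $\rho$ is the largest Euclidean norm of a feasible weight vector. For a fixed family of smooth moment-based rules whose limits are not all equal, the PAA converges whenever $1\ll B\ll t$. With symmetric bounds, it equals the sample-quantile order plus an explicit bias of order $B/t$, and the threshold $t$ is sharp when that bias is nonzero. The limits need not even differ: two such rules with the same wrong limit and nondegenerate joint fluctuations yield the optimal order at rate $t^{-1/2}$ once $B\gg\sqrt t$. The upper bounds extend to feature-based demand.
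\end{abstract}

\noindent\textbf{Keywords:} policy averaging; newsvendor problem; cross-validation; convergence rates.

\section{Introduction to Leverage in Policy Averaging}

Two kinds of guarantee are available to a decision maker who combines estimated policies. \emph{Asymptotic guarantees} allow the weights to be chosen by leave-one-out cross-validation, but typically conclude only that an error or a cost ratio converges. \emph{Finite-sample guarantees} give rates, but usually rely on a large test set, on stable candidates, or on squared-error loss. Neither kind tells a newsvendor how large the weights may safely be. We answer this question for the Policy Averaging Approach (PAA) of Cui et al.\ (2025).

The PAA treats candidate policies as securities in a portfolio that permits short positions. We call the permitted size $B$ of these positions the \emph{leverage}. Leverage allows a combination of misspecified policies to be correct. The main theorem of Cui et al.\ (their Propositions~2 and~7) states that the PAA converges to the optimal order, or to the optimal polynomial policy, under three hypotheses:
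\begin{itemize}
\item[(H1)] each candidate converges to a limit at rate $t^{-1/2}$;
\item[(H2)] the limits are different enough to span the policy space;
\item[(H3)] the weight bounds tend to infinity more slowly than $\sqrt t$.
\end{itemize}
It gives no rate, and does not say whether these hypotheses are needed.

Our analysis has three components. The first replaces the optimization over weights by a perturbed quantile regression, using the interior-point argument behind the error bound of Robinson (1975). The second is an inequality that separates the perturbation from the kink of the newsvendor cost. It needs no control of the dependence among the leave-one-out fits. The third identifies the direction in which cross-validation pushes redundant weights, using influence functions in the manner of Stone (1977).

We make four contributions. The first three use a standard condition on the demand density, which Cui et al.\ do not impose.
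\begin{enumerate}
\item With no assumption on the candidates' fluctuations beyond (H1), we prove a finite-sample error bound that allows $m$ to grow. For i.i.d.\ demand, $m\ge3$, and limits whose feasible combinations cover a unit neighborhood of the optimum, it is sharp for all finite weight bounds. For fixed $m$, the worst-case capped squared error has order $\min\{1,(1+B)^2/t\}$. Thus the exponent in (H3) cannot be raised for arbitrary candidates.
\item For a fixed family of smooth moment-based rules satisfying (H2), the admissible leverage rises from $o(\sqrt t)$ to $o(t)$. For i.i.d.\ demand and symmetric bounds, we compute the resulting bias. When it is nonzero, $\sqrt t$ is the threshold for first-order equivalence to sample average approximation, and $t$ is the threshold for consistency.
\item For sufficiently many such rules with nondegenerate joint fluctuations, (H2) can be dropped. The PAA then converges for $\sqrt t\ll B\ll t$, a range that (H3) excludes.
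\item For consistency alone, neither a density nor convergence of the candidates is required. If the optimum is unique and the candidates are bounded in probability, it suffices to place $B$ between two scales determined by the fitted candidates.
\end{enumerate}

Section~\ref{sec:background} reviews earlier guarantees and fixes notation. Section~\ref{sec:main} states our results, first for i.i.d.\ demand and then for feature-based demand. Section~\ref{sec:ext} treats less regular candidates, and Section~\ref{sec:conc} concludes. The Appendix contains the proofs.

\section{Guarantees for Combined Policies}\label{sec:background}

\subsection{Asymptotic approaches}

Weighting predictors by cross-validation goes back to Stone (1974) and Breiman (1996). Hansen and Racine (2012) prove asymptotic optimality of leave-one-out weights for least squares. Lu and Su (2015) do so for quantile regression, whose loss is the newsvendor cost, with weights in the simplex. Later work includes Yu et al.\ (2025) on general losses and Wu et al.\ (2026) on expected shortfall. The closest work to ours is Cui et al.\ (2025), where the weight set expands with the sample. We use their procedure without change.

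Let $D_t=\{(d_j,x_j)\}_{j=1}^t$ consist of independent copies of a demand and covariate pair $(d,x)$ with $\E|d|<\infty$. Let $D_{-j}$ omit observation $j$. Scale the unit underage and overage costs to $\tau\in(0,1)$ and $1-\tau$. An order $Q$ then costs $\ell(d-Q)$, where
\[
\ell(a)=a\psi(a),\qquad \psi(a)=\tau-\ind\{a<0\}.
\]
Given $m\ge2$ candidates $Q^{(i)}(x;D)$ and bounds $L\le0$ and $U\ge1$, the PAA chooses $\hat\omega$ to minimize
\[
\CV(\omega)=\frac1t\sum_{j=1}^t\ell\Big(d_j-\sum_{i=1}^m\omega_iQ^{(i)}(x_j;D_{-j})\Big)
\quad\text{over}\quad
\Omega=\Big\{\omega\in[L,U]^m:\sum_i\omega_i=1\Big\}.
\]
Its policy is $\QP=\sum_i\hat\omega_iQ^{(i)}(\cdot\,;D_t)$. Our results hold for every measurable choice of minimizer. With $|\cdot|$ denoting the Euclidean norm, the leverage and the radius are
\begin{equation}\label{eq:rho}
B=\min\{|L|,U-1\},\qquad \rho=\sup_{\omega\in\Omega}|\omega|,\qquad\text{and}\quad B+1\le\rho\le2m(B+1).
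\end{equation}
The lower bound comes from $(1+B,-B,0,\dots,0)$. The upper bound follows by bounding the negative or the positive coordinates of $\omega$.

Let $\|f\|^2=\E f(x)^2$ and $J(f)=\E\,\ell(d-f(x))$. The target is a minimizer $Q^*$ of $J$ over an affine space $\F$ of square-integrable policies, of dimension $r\ge1$. We assume that $\|\cdot\|$ is a norm on $\V=\F-Q^*$. For i.i.d.\ demand, $\F$ consists of the constants. For feature-based demand, it may consist of the polynomials of degree at most $p$, or be the affine hull of nonlinear limits. Write $a=d-Q^*(x)$ and $a_j=d_j-Q^*(x_j)$.

We read (H1) as the case $\sigma=M/\sqrt t$ of the following condition, where the $\bar Q^{(i)}\in\F$ are deterministic:
\begin{equation}\label{eq:V}
\E\|Q^{(i)}(\cdot\,;D)-\bar Q^{(i)}\|^2\le\sigma^2\quad\text{for all $i$ and for }D=D_t,D_{-1},\dots,D_{-t}.
\end{equation}
Since the weights sum to one, we read (H2) as saying that the \emph{affine} hull of the limits is $\F$.

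\subsection{Finite-sample approaches}

Van der Vaart et al.\ (2006) prove oracle inequalities when a nonnegligible fraction of the sample is held out. Lecu\'e and Rigollet (2014) obtain fast rates for fixed candidates and strongly convex losses. Bellec (2018) and Peng (2026) reuse the sample, for affine estimators under squared error. Analyses of leave-one-out error generally assume stability (Kearns and Ron, 1999; Bousquet and Elisseeff, 2002; Bayle et al., 2020). These results do not cover leveraged leave-one-out weights under a piecewise linear cost. The natural benchmark is the excess cost of order $1/t$ that sample average approximation (SAA) achieves when the density is bounded below; see Chen and Ma (2024). We use a condition of the same type.

\begin{definition}[Density Condition]
Given $x$, the residual $a$ has a density that is at most $\gu$ everywhere and at least $\gl>0$ on $[-h,h]$, where $h>0$. Also, $(\E v(x)^4)^{1/4}\le K\|v\|$ for all $v\in\V$.
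\end{definition}

For i.i.d.\ demand, $K=1$. Under this condition, $J(f)-J(Q^*)\le\gu\|f-Q^*\|^2/2$ for $f\in\F$, by \eqref{eq:knight} below. Our bounds on squared error therefore also bound the excess cost of policies in $\F$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\tau,\gl,\gu,h,K$.

\begin{definition}[Reach]
Policies $f_1,\dots,f_m\in\F$ have reach $R\ge0$ if every $f\in\F$ with $\|f-Q^*\|\le R$ equals $\sum_i\omega_if_i$ for some $\omega\in\Omega$.
\end{definition}

Under (H2), the limits have reach $1$ as soon as $B$ exceeds a constant that depends on them.

\section{Leverage Thresholds for the Newsvendor Problem}\label{sec:main}

Section~\ref{sec:iid} gives exact results for i.i.d.\ demand. Section~\ref{sec:fb} gives the general upper bounds and removes (H2).

\subsection{The case of i.i.d.\ demand}\label{sec:iid}

We first determine what follows from \eqref{eq:V} alone.

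\begin{proposition}\label{p:worst}
Fix an i.i.d.\ demand distribution that satisfies the density condition. Let $m\ge3$, $\sigma\ge0$, $B<\infty$ and $t\ge C$. Consider all candidates that satisfy \eqref{eq:V} with limits of reach $1$. Then
\[
c\min\Big\{1,\frac1t+m\rho^2\sigma^2\Big\}
\le\sup_{\text{candidates}}\E\min\{(\QP-Q^*)^2,1\}
\le C\min\Big\{1,\frac1t+m\rho^2\sigma^2\Big\}.
\]
\end{proposition}

\begin{remark}
For $\sigma=M/\sqrt t$ with fixed $M>0$, the worst-case error vanishes if and only if $m\rho^2=o(t)$. For fixed $m$, this means $\min\{|L|,U\}=o(\sqrt t)$, so only one of the two bounds needs to be restricted. Without short positions, it means $m=o(t)$. For fixed $m$ and $B$, the PAA attains the order $1/t$ of SAA, even if a single observation can reverse the entire estimation error of each candidate.
\end{remark}

The candidates in the lower bound use a parity device, familiar from Kearns and Ron (1999). Many practical rules are instead smooth functions of sample moments. These tolerate much more leverage. Let $\QS$ be the $\lceil\tau t\rceil$th smallest demand.

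\begin{proposition}\label{p:exp}
Suppose that:
\begin{itemize}
\item demand is i.i.d.\ and satisfies the density condition;
\item the vector of candidates is $H(\bar T)$, where $\bar T$ is the sample mean of a fixed continuous vector-valued function $T(d)$ with $\E|T(d)|^2<\infty$, and the fixed map $H$ is continuously differentiable near $\E T$;
\item the coordinates of $\bar Q=H(\E T)$ are not all equal;
\item $L=-B$ and $U=1+B$, where $B\to\infty$ and $B=o(t)$.
\end{itemize}
Let $I(d)=\nabla H(\E T)(T(d)-\E T)\in\R^m$, and consider the linear program
\begin{equation}\label{eq:LP}
\min\Big\{u\cdot\E[\psi(a)I(d)]:\ u\in[-1,1]^m,\ \sum_iu_i=0,\ u\cdot\bar Q=0\Big\}.
\end{equation}
If $u\cdot I(Q^*)$ has the same value $b$ at every optimal $u$, for example if the optimum is unique, then
\[
\QP=\QS+\frac Bt\big(b+o_p(1)\big).
\]
\end{proposition}

\begin{corollary}\label{c:thr}
In the setting of Proposition~\ref{p:exp}, $\QP\to Q^*$ in probability. If $b\ne0$, then $\sqrt t(\QP-\QS)\to0$ in probability if and only if $B=o(\sqrt t)$. If $b\ne0$ and instead $B=\lambda t$, for any sufficiently small constant $\lambda>0$, then $\QP$ does not converge in probability to $Q^*$.
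\end{corollary}

\begin{example}\label{ex:safety}
Suppose that each candidate depends only on the sample mean, and let $\mu=\E d$. Then $I(d)=H'(\mu)(d-\mu)$ and $\E[\psi(a)I(d)]=J(Q^*)H'(\mu)$. Hence
\[
b=-\theta\,(Q^*-\mu),
\]
where $-\theta$ is the minimum of $u\cdot H'(\mu)$ over the feasible set of \eqref{eq:LP}. We have $\theta>0$ unless $H'(\mu)$ is a linear combination of $\bar Q$ and $(1,\dots,1)$. For instance, $\theta>0$ for two location rules $\bar d+k_1$ and $\bar d+k_2$ together with the exponential rule $-\bar d\log(1-\tau)$, provided that $k_1\ne k_2$ and $\tau\ne1-e^{-1}$. To first order, leverage removes the fraction $\theta B/t$ of the safety stock.
\end{example}

The cause is that deleting a large demand lowers the mean of the remaining sample. This feature of leave-one-out validation is known (Austin et al., 2024). A leveraged portfolio uses it to recover part of the deleted demand, which makes demand appear less variable than it is.

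\begin{remark}
When $B=o(\sqrt t)$ in Proposition~\ref{p:exp}, the PAA has the limiting distribution of SAA. This remains true if one candidate is a correctly specified maximum likelihood rule, although such a rule is typically more accurate than SAA (Elmachtoub et al., 2023).
\end{remark}

\subsection{The case of feature-based demand}\label{sec:fb}

For consistency, (H1) and (H2) can be replaced by conditions on two sample quantities.

\begin{definition}[Displacement and Spread]
Let $\delta_j\in\R^m$ have coordinates $Q^{(i)}(x_j;D_{-j})-Q^{(i)}(x_j;D_t)$. The displacement is $\beta_t=t^{-1}\sum_j|\delta_j|$. For fitted candidates in $\F$, the spread $\gamma_t$ is the largest $\gamma$ such that each $v\in\V$ with $\|v\|\le\gamma$ equals $\sum_iu_iQ^{(i)}(\cdot\,;D_t)$ for some $u\in[-1,1]^m$ with $\sum_iu_i=0$.
\end{definition}

Our asymptotic results keep $\F$ and the data distribution fixed, and use the following condition.
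\begin{itemize}
\item[(R)] The number $m$ is fixed. The fitted candidates $Q^{(i)}(\cdot\,;D_t)$ lie in $\F$, and have reach $1$ with probability tending to one.
\end{itemize}
The weights $(1,0,\dots,0)+Bu$ give reach $B\gamma_t-\|Q^{(1)}(\cdot\,;D_t)-Q^*\|$ whenever this number is nonnegative. Thus a fixed number of candidates in $\F$ satisfy (R) if they are bounded in probability and $B\gamma_t\to\infty$ in probability.

\begin{proposition}\label{p:cons}
Suppose that $Q^*$ is the unique minimizer of $J$ over $\F$, that (R) holds, and that $(B+1)\beta_t\to0$ in probability. Then $\|\QP-Q^*\|\to0$ in probability. The density condition is not required.
\end{proposition}

In short, the leverage should satisfy $1/\gamma_t\ll B$ and $B+1\ll1/\beta_t$. For constant or polynomial candidates, (H1) and (H2) give $\beta_t=O_p(t^{-1/2})$ and $1/\gamma_t=O_p(1)$. Proposition~\ref{p:cons} therefore contains the theorem of Cui et al., as read in Section~\ref{sec:background}, for a unique optimum.

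Rates need a finer argument. Choose any reference policies $f_1,\dots,f_m\in\F$, which may depend on the data, and set
\begin{equation}\label{eq:eta}
\begin{gathered}
e_j=\big(Q^{(i)}(x_j;D_{-j})-f_i(x_j)\big)_{i\le m},\qquad \eta_j=\max_{\omega\in\Omega}|\omega\cdot e_j|,\\
\bar\eta=\frac1t\sum_j\eta_j,\qquad \kappa=\frac1t\sum_j|a_j|\ind\{|a_j|\le2\eta_j\}.
\end{gathered}
\end{equation}

\begin{proposition}\label{p:master}
Under the density condition, there is a random variable $\zeta$ with $\E\zeta^2\le Cr/t$, not depending on the candidates, for which the following holds almost surely. For all candidates, every compact convex set $\Omega$ of weights summing to one, and all reference policies with reach $R$,
\[
\min\Big\{\Big\|\sum_i\hat\omega_if_i-Q^*\Big\|^2,1\Big\}\le C\Big(\zeta^2+\kappa+\min\Big\{\bar\eta,\frac{\bar\eta^2}{R^2}\Big\}\Big).
\]
For $R=0$, the last minimum means $\bar\eta$.
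\end{proposition}

The term $\kappa$ charges only for observations that a perturbation could move close to the kink, and charges each by its distance from the kink. It does not involve $\hat\omega$, so its mean can be computed one observation at a time. Taking the limits as references gives the next result. Here the candidates may be arbitrary nonlinear functions, and only their limits must lie in $\F$.

\begin{proposition}\label{p:var}
Assume the density condition and \eqref{eq:V}.
\begin{itemize}
\item[(a)] If $B<\infty$ and the limits have reach $R$, then, with $\eta=\sqrt m\,\rho\sigma$,
\[
\E\min\{\|\QP-Q^*\|^2,1\}\le C\Big(\frac rt+\eta^2+\min\Big\{\eta,\frac{\eta^2}{R^2}\Big\}\Big).
\]
\item[(b)] If $m=r+1$ and the limits are affinely independent, then the left side is at most $C'(1/t+\sigma^2)$ for every $B\ge C'$, including $B=\infty$. The constant $C'$ also depends on $r$, $Q^*$ and the limits.
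\end{itemize}
\end{proposition}

Thus, under (H1) and (H2), an upper limit on leverage is needed only when some limits are redundant. We next take the fitted candidates as references.

\begin{definition}[Regular Candidates]
The candidates are regular if there are square-integrable functions $w_0(x),w_1(d,x)\ge0$ and a random variable $\Lambda_t=O_p(1)$ such that, with probability tending to one,
\[
|\delta_j|\le\frac{\Lambda_t}{t}\big(w_0(x_j)+w_1(d_j,x_j)\ind\{|a_j|>1\}\big)\quad\text{for all }j.
\]
\end{definition}

The rules in Proposition~\ref{p:exp} are regular, by \eqref{eq:jack} below. If $(d,x)$ has moments of all orders, the same calculation covers polynomial policies whose coefficients are continuously differentiable functions of sample moments, such as least squares with a normal safety stock. A sample quantile is regular if the density is bounded below near that quantile, since one deletion moves it at most to an adjacent order statistic.

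\begin{proposition}\label{p:reg}
Assume the density condition, and consider a fixed number of regular candidates in $\F$.
\begin{itemize}
\item[(a)] If (R) holds and $B=o(t)$, then $\|\QP-Q^*\|=O_p(t^{-1/2}+B/t)$.
\item[(b)] Suppose that $m=r+1$, the candidates are bounded in probability, $1/\gamma_t=O_p(\sqrt t)$, and $B\gamma_t\to\infty$ in probability, where $B=\infty$ is allowed. Then $\|\QP-Q^*\|=O_p(t^{-1/2})$.
\end{itemize}
\end{proposition}

\begin{corollary}\label{c:same}
Assume the density condition, and consider a fixed number $m\ge r+1$ of regular candidates in $\F$, with arbitrary limits $\bar Q^{(i)}$. Suppose that the coefficients of $\sqrt t\,(Q^{(i)}(\cdot\,;D_t)-\bar Q^{(i)})$, $i\le m$, converge jointly in distribution to a law with a density on $\R^{mr}$.
\begin{itemize}
\item[(a)] If $B/\sqrt t\to\infty$ and $B=o(t)$, then $\|\QP-Q^*\|=O_p(B/t)$.
\item[(b)] If $B/\sqrt t\to\infty$ and $m=r+1$, then $\|\QP-Q^*\|=O_p(t^{-1/2})$, even for $B=\infty$.
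\item[(c)] If $B=o(\sqrt t)$ and $Q^*$ is outside the affine hull of the limits, then $\QP$ does not converge to $Q^*$.
\end{itemize}
\end{corollary}

\begin{remark}
Let demand be normal, and add the same incorrect safety stock to the sample mean and to the sample median. The two rules have one common, wrong limit. Under (H3), the PAA inherits it. With unrestricted weights, the PAA finds $Q^*$ at rate $t^{-1/2}$. Sampling noise separates the rules by order $t^{-1/2}$, whereas one deletion moves them only by order $1/t$.
\end{remark}

\section{Extensions}\label{sec:ext}

Some rules react strongly to a few observations. To cover them, let $\beta_{t,\nu}=(t^{-1}\sum_j|\delta_j|^\nu)^{1/\nu}$ for $1\le\nu<\infty$, and let $\beta_{t,\infty}=\max_j|\delta_j|$.

\begin{proposition}\label{p:nu}
Assume the density condition and (R). If $(B+1)\beta_{t,\nu}=O_p(\varepsilon_t)$ for a positive sequence $\varepsilon_t\to0$, then
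\[
\|\QP-Q^*\|=O_p\big(t^{-1/2}+\varepsilon_t^{\nu/(\nu+1)}\big),
\]
with exponent $1$ for $\nu=\infty$. For each finite $\nu$, the exponent cannot be increased.
\end{proposition}

A mean-square bound on displacement thus gives the exponent $2/3$. In contrast, the mean-square bound \eqref{eq:V} gives the exponent $1$ at reach $1$. The reason is that a deterministic reference cannot depend on the deleted demand.

A second extension concerns candidates fitted by quantile regression.

\begin{proposition}\label{p:erm}
Let a candidate $Q(\cdot\,;D)$ minimize the empirical cost over a fixed finite-dimensional affine space of bounded policies. Suppose that the density condition holds for this space and its own optimum. Then
\[
\max_j\sup_x|Q(x;D_{-j})-Q(x;D_t)|=O_p(\log t/t).
\]
\end{proposition}

For such candidates, under the density condition and (R), Proposition~\ref{p:nu} gives the error $O_p(t^{-1/2}+B\log t/t)$ whenever $B=o(t/\log t)$.

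\section{Concluding Remarks}\label{sec:conc}

Leverage must be large enough to reach the optimal policy, and small enough that leave-one-out fits cannot reveal the deleted demands. Under our density condition and for a fixed number of candidates, the upper threshold is $\sqrt t$ in the worst case over root-$t$ convergent rules, and $t$ for regular rules. It disappears when the limits form an affine basis of the policy space.

Our lower bounds and the exact bias concern i.i.d.\ demand. We have not shown that every term in Proposition~\ref{p:var} is necessary. All of our results assume independent observations, so they do not cover lagged demands used as features. That case, and a feature-based version of Proposition~\ref{p:exp}, are natural next questions.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\hspace*{-1.5em}Austin, G.~I., Pe'er, I., and Korem, T. (2024). Distributional bias compromises leave-one-out cross-validation. arXiv:2406.01652.

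Bayle, P., Bayle, A., Janson, L., and Mackey, L. (2020). Cross-validation confidence intervals for test error. \emph{Advances in Neural Information Processing Systems}, 33.

Bellec, P.~C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Annals of Statistics}, 46:30--59.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9:323--375.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526.

Breiman, L. (1996). Stacked regressions. \emph{Machine Learning}, 24:49--64.

Chen, Z. and Ma, W. (2024). Survey of data-driven newsvendor: Unified analysis and spectrum of achievable regrets. arXiv:2409.03505.

Cui, X., Hall, N.~G., Shi, Y., and Su, T. (2025). Collective wisdom: Policy averaging, with an application to the newsvendor problem. arXiv:2503.17638.

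Elmachtoub, A.~N., Lam, H., Zhang, H., and Zhao, Y. (2023). Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833.

Hansen, B.~E. and Racine, J.~S. (2012). Jackknife model averaging. \emph{Journal of Econometrics}, 167:38--46.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation}, 11:1427--1453.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics}, 26:755--770.

Lecu\'e, G. and Rigollet, P. (2014). Optimal learning with $Q$-aggregation. \emph{Annals of Statistics}, 42:211--224.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. \emph{Journal of Econometrics}, 188:40--58.

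Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Robinson, S.~M. (1975). An application of error bounds for convex programming in a linear space. \emph{SIAM Journal on Control}, 13:271--273.

Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. \emph{Journal of the Royal Statistical Society B}, 36:111--133.

Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. \emph{Journal of the Royal Statistical Society B}, 39:44--47.

van der Vaart, A.~W., Dudoit, S., and van der Laan, M.~J. (2006). Oracle inequalities for multi-fold cross validation. \emph{Statistics \& Decisions}, 24:351--371.

Wu, J., Zhang, X., and Zeng, J. (2026). Expected shortfall model averaging. arXiv:2608.26805.

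Yu, D., Zhang, X., and Liang, H. (2025). Unified optimal model averaging with a general loss function based on cross-validation. \emph{Journal of the American Statistical Association}.
\par\endgroup

\appendix
\section*{Appendix A: Proofs}

We first record two facts. The loss $\ell$ is convex and $1$-Lipschitz. For $a\ne0$, the identity of Knight (1998) reads
\begin{equation}\label{eq:knight}
\ell(a-v)-\ell(a)=-v\psi(a)+\Delta(a,v),\qquad \Delta(a,v)=(|v|-|a|)_+\ind\{av>0\}.
\end{equation}
Under the density condition, optimality of $Q^*$ gives $\E[\psi(a)v(x)]=0$ for $v\in\V$.

Next, fix reference policies and use the notation \eqref{eq:eta}. Put $v_\omega=\sum_i\omega_if_i-Q^*$, $\hat v=v_{\hat\omega}$ and $\hat y_j=\hat\omega\cdot e_j$. Define the convex function
\[
F(v)=\frac1t\sum_j\ell\big(a_j-\hat y_j-v(x_j)\big),\qquad v\in\V.
\]
If the references have reach $R$, then
\begin{equation}\label{eq:freeze}
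F\big((1-\lambda)\hat v+\lambda v\big)\ge F(\hat v)-2\lambda\bar\eta\qquad\text{for }\|v\|\le R,\ \lambda\in[0,1].
\end{equation}
Indeed, choose $\omega\in\Omega$ with $v_\omega=v$, and let $\omega'=(1-\lambda)\hat\omega+\lambda\omega$. Then $|\omega'\cdot e_j-\hat y_j|\le2\lambda\eta_j$ and $\CV(\omega')\ge\CV(\hat\omega)=F(\hat v)$.

The proofs in A3--A8 do not use Propositions~\ref{p:worst} and~\ref{p:exp}.

\subsection*{Appendix A1: Proof of Proposition~\ref{p:worst}}

The upper bound is Proposition~\ref{p:var}(a) with $r=R=1$. We prove the lower bound.

\emph{Removing one coordinate.} Let $\rho'$ be the radius for $m-1$ candidates with the same $L$ and $U$. We claim that $\rho'\ge\rho/2$. Take $\omega\in\Omega$. If all coordinates are positive, then $|\omega|\le1\le\rho'$. Otherwise, let $\omega_i$ have the smallest absolute value, and choose $k\ne i$ with $\omega_i\omega_k\le0$. Replacing these two coordinates by their sum gives a feasible vector of length $m-1$. The squares of the other coordinates sum to some $S\ge\omega_i^2$. Hence
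\[
|\omega|^2\le S+3\omega_i^2+2(\omega_i+\omega_k)^2\le4\big(S+(\omega_i+\omega_k)^2\big)\le4\rho'^2.
\]

\emph{The candidates.} Let $G$ be the demand distribution function, and set
\[
\tau_0=\min\{\tau,1-\tau\},\qquad c_0=\min\{1,h,\tau_0/(8\gu)\},\qquad \eta_0=\min\{c_0,\sqrt m\,\rho\sigma/3\}.
\]
Take limits $Q^*-1,Q^*+1,Q^*,\dots,Q^*$, which have reach $1$. Let $\omega^\circ\in\R^{m-1}$ be feasible with $|\omega^\circ|=\rho'$.

The odd and even binary digits of $G(d_j)$ give two independent uniform variables $V_j$ and $W_j$. In a sample $D$, find the index $j$ with the largest $V_j$. Shift $\omega^\circ/\rho'^2$ cyclically by $\lfloor(m-1)W_j\rfloor$ places, and then repeat its first coordinate. This gives $w(D)\in\R^m$ with $w_1=w_2$. Let $s_j=\operatorname{sign}(a_j)$, let $\Pi(D)$ be the product of the signs in $D$, and define
\[
Q^{(i)}(D)=\bar Q^{(i)}+\eta_0\Pi(D)w_i(D).
\]
The shift is uniform, so the mean squared deviation is $\eta_0^2/((m-1)\rho'^2)\le\sigma^2$. Also, $|\omega\cdot w(D)|\le\sqrt2\rho/\rho'<3$ for $\omega\in\Omega$.

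\emph{The criterion.} Let $\epsilon$ be the supremum distance between $G$ and the empirical distribution function. We have $\Pr(\epsilon>u)\le2e^{-2tu^2}$ (Massart, 1990), and $\Pr(\Pi(D_t)=1)=(1+(1-2\tau)^t)/2\ge\tau_0$. Thus, for a constant $A$, the event $\{\Pi(D_t)=1,\ \epsilon\le A/\sqrt t\}$ has probability at least $\tau_0/2$. We work on this event. Suppose first that $\eta_0\ge A'/\sqrt t$, where the constant $A'$ is large enough to ensure
\begin{equation}\label{eq:small}
6\epsilon+12/t\le\tau_0/4,\qquad 3\epsilon+1/t\le\gl\eta_0/4.
\end{equation}

For $\omega\in\Omega$, write $v=\omega_2-\omega_1$ and $z=\eta_0\,\omega\cdot w(D_t)$. The full-sample order is $Q^*+v+z$. Since $\Pi(D_{-j})=s_j$, the $j$th leave-one-out order is $Q^*+v+zs_j$, except for the index with the largest $V_j$. Therefore $\CV(\omega)$ is within $6\eta_0/t$ of
\[
\Phi(v,z)=\frac1t\sum_j\ell(a_j-v-zs_j).
\]
The pair $(0,\eta_0)$ is feasible: use the shifted $\omega^\circ$ and divide its first coordinate equally between candidates 1 and 2.

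Let $(v,z)$ now correspond to $\hat\omega$. We show that $|v+z|\ge\gl\eta_0/(4\gu)$. We may assume that $|v+z|<\eta_0$, so $|v|\le4\eta_0$. With $\pi=t^{-1}\sum_j|\psi(a_j)|\ge\tau_0$, identity \eqref{eq:knight} gives
\[
\Phi(v,z)-\Phi(0,0)\ge-4\eta_0\epsilon-z\pi,\qquad
\Phi(0,\eta_0)-\Phi(0,0)\le-\eta_0\pi+\eta_0(2\gu\eta_0+2\epsilon).
\]
Optimality and \eqref{eq:small} yield $(\eta_0-z)\pi\le\eta_0(2\gu\eta_0+6\epsilon+12/t)\le\eta_0\tau_0/2$. Thus $z\ge\eta_0/2$, which settles the case $v\ge0$.

If $v<0$, move $\hat\omega_1$ and $\hat\omega_2$ toward their average. This is feasible, increases $v$, and preserves $\omega\cdot w(D)$ for every $D$. The right derivative of $\CV$ with respect to $v$ is therefore nonnegative:
\[
0\le\frac{\#\{j:0<a_j\le v+z\}+\#\{j:a_j\le v-z\}+1}{t}-\tau
\le\gu(v+z)_+-\frac{\gl\eta_0}{2}+3\epsilon+\frac1t.
\]
By \eqref{eq:small}, $v+z\ge\gl\eta_0/(4\gu)$. The expected capped squared error is thus at least $c\eta_0^2$, which proves the bound when $\eta_0\ge A'/\sqrt t$.

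\emph{The remaining case.} If $\eta_0<A'/\sqrt t$ and $t\ge C$, then $m\rho^2\sigma^2\le C/t$. Take candidates equal to their limits. The PAA then minimizes the empirical cost over an interval containing $[Q^*-1,Q^*+1]$. It orders at least $Q^*+t^{-1/2}$ whenever fewer than $\tau t$ demands are at most this value. Since $G(Q^*+t^{-1/2})\le\tau+\gu t^{-1/2}$, the central limit theorem bounds the probability of that event below by a constant. The error is at least $c/t$. \qed

\subsection*{Appendix A2: Proofs of Proposition~\ref{p:exp} and Corollary~\ref{c:thr}}

Constants in this proof may depend on the candidates and the distribution. Use the fitted candidates as references, so that $e_j=\delta_j$ and $\hat v=\QP-Q^*$. Put $\varepsilon=B/t$, $\hat u=\hat\omega/B$ and $w_j=1+|T(d_j)|$. Deleting observation $j$ changes $\bar T$ by $-(T(d_j)-\bar T)/(t-1)$, which tends to zero in probability uniformly in $j$. Continuous differentiability gives
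\begin{equation}\label{eq:jack}
\delta_j=-\frac{I(d_j)+r_j}{t},\qquad \max_j\frac{|r_j|}{w_j}=o_p(1).
\end{equation}
With probability tending to one, $\eta_j\le C\varepsilon w_j$ for all $j$, and the references have reach $R=cB$. Proposition~\ref{p:cons} gives $\hat v=o_p(1)$.

\emph{Step 1: the direction of the weights.} For real $a,v,y$,
\[
|\ell(a-v-y)-\ell(a-v)+y\psi(a)|\le|y|\ind\{|a|\le|v|+|y|\}.
\]
Also, $\E[w_1\ind\{|a_1|\le s(1+w_1)\}]\to0$ as $s\downarrow0$. Together with \eqref{eq:jack} and the law of large numbers, these facts imply that, uniformly over $\omega\in\Omega$ with $v_\omega=\hat v$,
\begin{equation}\label{eq:cvexp}
\CV(\omega)=\frac1t\sum_j\ell(a_j-\hat v)+\varepsilon\,\frac{\omega}{B}\cdot\E[\psi(a)I(d)]+o_p(\varepsilon).
\end{equation}
Let $u^*$ solve \eqref{eq:LP}, and fix $\vartheta\in(0,1)$. Adjust $\vartheta Bu^*$ in two coordinates with different limits, so that the weights sum to one and the full-sample order is $\QP$. Since $u^*\cdot\bar Q=0$ and $B\to\infty$, the adjustment is $o_p(B)$. The result is feasible with probability tending to one. By \eqref{eq:cvexp},
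\[
\hat u\cdot\E[\psi(a)I(d)]\le\vartheta\,u^*\cdot\E[\psi(a)I(d)]+o_p(1).
\]
Moreover, $\hat u\in[-1,1+1/B]^m$, $\sum_i\hat u_i=1/B$ and $\hat u\cdot\bar Q=o_p(1)$. Letting $\vartheta\uparrow1$ and using compactness, the distance from $\hat u$ to the optimal set of \eqref{eq:LP} is $o_p(1)$. Hence $\hat u\cdot I(Q^*)=b+o_p(1)$.

\emph{Step 2: the rank of the order.} Apply \eqref{eq:freeze} with $v=\pm R$, and let $\lambda\downarrow0$. Since $\bar\eta/R=O_p(1/t)$, the one-sided derivatives of $F$ at $\hat v$ give
\begin{equation}\label{eq:rank}
\#\{j:a_j\le\hat v+\hat y_j\}\ge\tau t-O_p(1),\qquad \#\{j:a_j<\hat v+\hat y_j\}\le\tau t+O_p(1).
\end{equation}

\emph{Step 3: comparison with SAA.} Fix $\xi>0$. By Step 1, \eqref{eq:jack} and continuity of $I$, there is $s>0$ such that, with probability tending to one, $|\hat y_j+\varepsilon b|\le\xi\varepsilon$ whenever $|a_j|\le s$. We may also assume that $|\hat v|+\varepsilon(|b|+\xi)<s/2$. If $|a_j|>s$ and $|\hat y_j|\le s/2$, then the sign of $a_j$ decides its comparison with each of $\hat v+\hat y_j$ and $\hat v-\varepsilon b\pm\xi\varepsilon$. At most $4s^{-2}\sum_j\hat y_j^2=O_p(t\varepsilon^2)$ indices remain.

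Since $1+t\varepsilon^2=o(B)$, we can choose integers $k_t=o(B)$ with $k_t/(1+t\varepsilon^2)\to\infty$. Put $k=\lceil\tau t\rceil$. By \eqref{eq:rank}, with probability tending to one,
\[
a_{(k-k_t)}-\xi\varepsilon\le\hat v-\varepsilon b\le a_{(k+k_t)}+\xi\varepsilon.
\]
Both order statistics lie in $[-h,h]$ with probability tending to one. Their difference is then at most $1/\gl$ times the difference of the corresponding uniform order statistics, whose mean is $2k_t/(t+1)=o(\varepsilon)$. As $a_{(k)}=\QS-Q^*$ and $\xi$ is arbitrary, the proposition follows.

The first two claims of Corollary~\ref{c:thr} are immediate. For the third, we claim that every sufficiently small $\lambda>0$ satisfies
\[
\liminf_{t\to\infty}\Pr\big(|\QP-\QS|\ge\lambda|b|/2\big)\ge1/2\quad\text{when }B=\lambda t.
\]
Otherwise there are $\lambda_n\downarrow0$ and increasing $t_n$, with $\lambda_nt_n\to\infty$, at which this probability is below $1/2$. Set $B=\lambda_nt_n$ at $t=t_n$, and $B=\sqrt t$ elsewhere. This sequence contradicts Proposition~\ref{p:exp}. Since $\QS\to Q^*$ in probability, the claim proves inconsistency. \qed

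\subsection*{Appendix A3: Proof of Proposition~\ref{p:cons}}

Use the fitted candidates as references, and let $F_0(v)=t^{-1}\sum_j\ell(a_j-v(x_j))$. Then $|\CV(\omega)-F_0(v_\omega)|\le\rho\beta_t$ on $\Omega$. With probability tending to one, some feasible $\omega$ has $v_\omega=0$. By \eqref{eq:rho}, on that event
\[
F_0(\hat v)-F_0(0)\le2\rho\beta_t=o_p(1).
\]
Fix $s>0$. By uniqueness and compactness, $J(Q^*+v)-J(Q^*)$ has a positive minimum $c_s$ on $\{\|v\|=s\}$. Let $\phi$ be the vector of an orthonormal basis of $\V$. The function $F_0$ is Lipschitz with constant $t^{-1}\sum_j|\phi(x_j)|=O_p(1)$. The law of large numbers on a finite net then gives $F_0(v)-F_0(0)\ge c_s/2$ on the whole sphere, with probability tending to one. By convexity, the same bound holds for $\|v\|\ge s$. Hence $\Pr(\|\hat v\|\ge s)\to0$. \qed

\subsection*{Appendix A4: Proof of Proposition~\ref{p:master}}

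\emph{Step 1: separating the perturbation from the kink.} Set $\theta=\gl/(32\gu)$ and
\[
\chi(a,v)=-v\psi(a)+\Delta(2a,v)-2\big(|v|-|a|/\theta\big)_+.
\]
We claim that, for $a\ne0$ and all real $y$ and $v$,
\begin{equation}\label{eq:kink}
\ell(a-y-v)-\ell(a-y)\ge\chi(a,v)-\frac2\theta|a|\ind\{|a|\le2|y|\}.
\end{equation}
If $|a|>2|y|$, then $a-y$ has the sign of $a$ and $|a-y|\le2|a|$. By \eqref{eq:knight}, the left side is at least $-v\psi(a)+\Delta(2a,v)$. If $|a|\le2|y|$, convexity bounds it below by
\[
-v\psi(a-y)\ge-v\psi(a)-|v|\ge-v\psi(a)+\Delta(2a,v)-2|v|.
\]
Now use $|v|\le(|v|-|a|/\theta)_++|a|/\theta$. This proves \eqref{eq:kink}.

\emph{Step 2: the mean of $\chi$.} For a real number $v$, integration against the conditional density gives
\[
\E[\Delta(2a,v)\mid x]\ge\frac{\gl v^2}{4}\ind\{|v|\le2h\},\qquad \E[(|v|-|a|/\theta)_+\mid x]\le\gu\theta v^2.
\]
Let $s_0=h/K^2$. For $v\in\V$ with $\|v\|\le s_0$, we have $\E[v(x)^2\ind\{|v(x)|>2h\}]\le K^4\|v\|^4/(4h^2)\le\|v\|^2/4$. Since $\E[\psi(a)v(x)]=0$,
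\begin{equation}\label{eq:mean}
\E\chi(a,v(x))\ge\Big(\frac{3\gl}{16}-2\gu\theta\Big)\|v\|^2=\frac{\gl}{8}\|v\|^2.
\end{equation}

\emph{Step 3: the fluctuation of $\chi$.} Define
\[
Z(s)=\sup_{\|v\|\le s}\Big|\frac1t\sum_j\chi(a_j,v(x_j))-\E\chi(a,v(x))\Big|.
\]
The map $\chi(a,\cdot)$ is $4$-Lipschitz and vanishes at zero. Let $\epsilon_j$ be independent random signs. The contraction theorem (Ledoux and Talagrand, 1991, Theorem 4.12) implies that, for $1$-Lipschitz maps $\varphi_j$ vanishing at zero and a bounded set $S\subset\R^t$,
\[
\E\sup_{z\in S}\Big|\sum_j\epsilon_j\varphi_j(z_j)\Big|^4\le2^4\,\E\sup_{z\in S}\Big|\sum_j\epsilon_jz_j\Big|^4.
\]
With $\phi$ as in A3, symmetrization and this inequality give
\[
\E Z(s)^4\le\Big(\frac{16s}{t}\Big)^4\E\Big|\sum_j\epsilon_j\phi(x_j)\Big|^4
\le\Big(\frac{16s}{t}\Big)^4\,3\,\E\Big(\sum_j|\phi(x_j)|^2\Big)^2
\le3(16Ks)^4\frac{r^2}{t^2}.
\]
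Let $s_k=2^{-k}s_0$ for $k\ge0$. Let $\zeta$ be the largest $s_k$ with $Z(s_k)>\gl s_k^2/64$, or zero if there is none. By Markov's inequality,
\[
\E\zeta^2\le\sum_{k\ge0}s_k^2\min\Big\{1,\frac{Cr^2}{t^2s_k^4}\Big\}\le\frac{Cr}{t}.
\]
If $\zeta<s\le s_0$, choosing $s_k/2<s\le s_k$ shows that $Z(s)\le\gl s^2/16$. Apply \eqref{eq:kink} with $y=\hat y_j$, and use $|\hat y_j|\le\eta_j$ and \eqref{eq:mean}. This gives
\begin{equation}\label{eq:low}
F(v)-F(0)\ge\frac{\gl}{16}\|v\|^2-\frac{2\kappa}{\theta}\qquad\text{whenever }\zeta<\|v\|\le s_0.
\end{equation}

\emph{Step 4: conclusion.} Let $s=\min\{\|\hat v\|,s_0\}$. Since $\min\{\|\hat v\|,1\}\le Cs$, it suffices to bound $s^2$, and we may assume that $s>\zeta$. In \eqref{eq:freeze}, take $v=-R\hat v/\|\hat v\|$ and $\lambda=\|\hat v\|/(R+\|\hat v\|)$. Then $F(\hat v)-F(0)\le2\lambda\bar\eta$. Convexity and \eqref{eq:low} yield
\[
\frac{\gl}{16}s^2-\frac{2\kappa}{\theta}\le F\Big(\frac{s\hat v}{\|\hat v\|}\Big)-F(0)\le\frac{2\bar\eta s}{R+s}.
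\]
Thus either $s^2\le C\kappa$ or $s(R+s)\le C\bar\eta$. The latter implies $s^2\le C\min\{\bar\eta,\bar\eta^2/R^2\}$. \qed

\subsection*{Appendix A5: Proof of Proposition~\ref{p:var}}

(a) Take $f_i=\bar Q^{(i)}$. Since $x_j$ is independent of $D_{-j}$, condition \eqref{eq:V} gives $\E\eta_j^2\le\rho^2\E|e_j|^2\le\eta^2$. Hence $\E\bar\eta\le\eta$ and $\E\bar\eta^2\le\eta^2$. Given $(x_j,D_{-j})$, the number $\eta_j$ is fixed and $a_j$ has density at most $\gu$. Therefore
\[
\E\big[|a_j|\ind\{|a_j|\le2\eta_j\}\big]\le4\gu\,\E\eta_j^2,
\]
and $\E\kappa\le4\gu\eta^2$. Finally, by the Cauchy--Schwarz inequality,
\[
\Big\|\QP-\sum_i\hat\omega_i\bar Q^{(i)}\Big\|^2\le\rho^2\sum_i\|Q^{(i)}(\cdot\,;D_t)-\bar Q^{(i)}\|^2,
\]
whose mean is at most $\eta^2$. Combine these bounds with Proposition~\ref{p:master}.

(b) The map $\omega\mapsto v_\omega$ is a bijection from the hyperplane $\sum_i\omega_i=1$ onto $\V$. The subset $\Omega'$ of this hyperplane on which $\|v_\omega\|\le1$ is compact and convex, and gives reach $1$. It lies in $\Omega$ for large $B$.

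If $\|\hat v\|\le1$, then $\hat\omega$ minimizes $\CV$ over $\Omega'$. Otherwise, join any minimizer over $\Omega'$ to $\hat\omega$. By convexity, the point where this segment leaves $\Omega'$ is also a minimizer over $\Omega'$. In both cases,
\begin{equation}\label{eq:local}
\min\{\|\hat v\|,1\}=\|v_{\omega'}\|\quad\text{for some minimizer $\omega'$ of $\CV$ over $\Omega'$.}
\end{equation}
Applying the estimates of (a) to $\Omega'$ gives $\E\min\{\|\hat v\|^2,1\}\le C'(1/t+\sigma^2)$. When $\|\hat v\|\le1$, the last display in (a) holds with the radius of $\Omega'$. When $\|\hat v\|>1$, the capped error is at most $1=\min\{\|\hat v\|^2,1\}$. \qed

\subsection*{Appendix A6: Proofs of Proposition~\ref{p:reg} and Corollary~\ref{c:same}}

Use the fitted candidates as references, and write $w=w_0(x)+w_1(d,x)\ind\{|a|>1\}$. For each fixed $\varepsilon>0$,
\begin{equation}\label{eq:env}
\E\big[|a|\ind\{|a|\le2\varepsilon w\}\big]\le4\varepsilon^2\big(\gu\,\E w_0^2+\E w^2\big).
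\end{equation}
On $\{|a|\le1\}$, this follows by conditioning on $x$. On $\{|a|>1\}$, use $|a|\le a^2\le4\varepsilon^2w^2$. Now suppose that $\rho/t=O_p(\varepsilon_t)$ for a deterministic sequence $\varepsilon_t$. With arbitrarily high probability, $\eta_j\le A\varepsilon_tw(d_j,x_j)$ for all $j$, where $A$ is a constant. Markov's inequality and \eqref{eq:env} give $\kappa=O_p(\varepsilon_t^2)$ and $\bar\eta=O_p(\varepsilon_t)$.

For (a), take $\varepsilon_t=(B+1)/t$ and apply Proposition~\ref{p:master} with $R=1$. For (b), define $\Omega'$ as in A5, now with the fitted candidates. This is possible when $\gamma_t>0$. Each coordinate of a point of $\Omega'$ differs from that of $(1,0,\dots,0)$ by at most $(1+\|Q^{(1)}(\cdot\,;D_t)-Q^*\|)/\gamma_t$. Thus $\Omega'\subseteq\Omega$ with probability tending to one, and the radius of $\Omega'$ is $O_p(\sqrt t)$. Apply Proposition~\ref{p:master} to $\Omega'$, with $\varepsilon_t=t^{-1/2}$, and use \eqref{eq:local}.

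For the corollary, let $A_t$ be the $r\times r$ matrix whose columns are the coefficients of $Q^{(i)}(\cdot\,;D_t)-Q^{(1)}(\cdot\,;D_t)$, $i=2,\dots,r+1$, in an orthonormal basis. Then $A_t=A+Z_t/\sqrt t$, where $Z_t$ converges in distribution to a matrix $Z$ with a density. Let $P$ be the orthogonal projection onto $\ker A$. In distribution,
\[
A_t(\mathrm{Id}-P+\sqrt t\,P)\to A+ZP.
\]
The determinant of the limit is a polynomial in $Z$. It is not identically zero, because $Z$ can map $\ker A$ onto a complement of the range of $A$. The limit is therefore almost surely invertible, and $A_t^{-1}=O_p(\sqrt t)$. Since $1/\gamma_t\le\sqrt r\,\|A_t^{-1}\|_{\mathrm{op}}$, parts (a) and (b) follow from Proposition~\ref{p:reg}. In (c), the distance from $\QP$ to the affine hull of the limits is $O_p(\rho/\sqrt t)=o_p(1)$. \qed

\subsection*{Appendix A7: Proof of Proposition~\ref{p:nu}}

Use the fitted candidates as references. Then $\bar\eta\le\rho\beta_{t,\nu}=O_p(\varepsilon_t)$. For finite $\nu$ and $s>0$,
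\[
\kappa\le\frac1t\sum_j|a_j|\ind\{|a_j|\le s\}+\frac{(2\rho\beta_{t,\nu})^\nu}{s^{\nu-1}}.
\]
The first term has mean at most $\gu s^2$. With $s=\varepsilon_t^{\nu/(\nu+1)}$, we obtain $\kappa=O_p(s^2)$. For $\nu=\infty$, take $s$ to be a large constant multiple of $\varepsilon_t$. With arbitrarily high probability, the first term alone then bounds $\kappa$. Proposition~\ref{p:master} gives the upper bound.

For sharpness, let demand be uniform on $[0,1]$, and let $\tau=1/2$, $L=0$ and $U=1$. For large $t$, put $s=t^{-1/4}$ and $W=[1/2-s,1/2+s]$. Let $N(D)$ count the demands of $D$ in $W$. Use the two candidates $-1-(s/2)(-1)^{N(D)}$ and $2-(s/2)(-1)^{N(D)}$, for samples of size $t$ and $t-1$. Restricting to even $t$ makes these definitions compatible. The candidates have reach $1$, and $\beta_{t,\nu}=O_p(s^{1+1/\nu})$.

With probability at least $1/2$, $N(D_t)$ is even. Then $\QP$ is a sample median of the values $d_j-s\ind\{d_j\in W\}$. Their distribution function equals $1/2+s/2$ at $1/2-s/2$. Since $s\sqrt t\to\infty$, every such median is at most $Q^*-s/2$ with probability tending to one. For $\varepsilon_t=s^{1+1/\nu}$, the error is thus at least $\varepsilon_t^{\nu/(\nu+1)}/2\gg t^{-1/2}$, with probability at least $1/2-o(1)$. \qed

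\subsection*{Appendix A8: Proof of Proposition~\ref{p:erm}}

Here $\V$ and $Q^*$ refer to the candidate's own space. Choose $K'$ with $\sup_x|v(x)|\le K'\|v\|$ on $\V$. Deleting one term changes $F_0(v)-F_0(0)$ by at most $K'\|v\|/t$. The argument of A3 therefore shows that, with probability tending to one, all $t+1$ fits are uniformly within $h$ of $Q^*$.

Fix $j$, let $f=Q(\cdot\,;D_t)$, and suppose that $v=Q(\cdot\,;D_{-j})-f\ne0$. The convex function
\[
\lambda\mapsto\sum_{k\ne j}\ell\big(d_k-f(x_k)-\lambda v(x_k)\big)
\]
has right slope at least $-|v(x_j)|$ at $0$, and left slope at most $0$ at $1$. Its slope increases by $|v(x_k)|$ for each $k\ne j$ whose demand lies strictly between the two fits. Hence the set
\[
S=\{(d,x):d\text{ lies strictly between }f(x)\text{ and }f(x)+v(x),\ |v(x)|\ge\|v\|/2\}
\]
contains at most $2K'+1$ sample points. On the other hand,
\[
\Pr(S)\ge\gl\,\E\big[|v(x)|\ind\{|v(x)|\ge\|v\|/2\}\big]\ge\frac{3\gl}{4K'}\|v\|.
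\]
These sets belong to a fixed class of finite Vapnik--Chervonenkis dimension, since each is a Boolean combination of a bounded number of inequalities from a finite-dimensional function space. For such a class, the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) gives
\[
\sup_S\Big(\Pr(S)-\frac2t\#\{k:(d_k,x_k)\in S\}\Big)=O_p(\log t/t).
\]
Thus $\|v\|=O_p(\log t/t)$ uniformly in $j$, and the same holds for $\sup_x|v(x)|$. \qed

\end{document}
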